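# Separating subdivisions of bicycle wheel and fixed-hub clique-web inequalities over cut polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng separated the bound, cycle and generalized bicycle wheel inequalities in $O(n^5)$ time on a connected graph with $n$ vertices and $m$ edges. We separate a larger class in $O(n^3m+n^4\log n)$ time, and in $O(n^{3.5}\log n)$ time if the graph excludes a fixed minor. More generally, for every fixed $q\geqslant 2$, the bound, cycle and generalized clique-web inequalities with a hub of size $q$ can be separated in $O(n^{3q-3}(m+n\log n))$ time. They also have an extended formulation of size $O(n^{3q-3}m)$. The exponent of this size is best possible in the worst case at each density $m=n^{1+1/\ell}$, where $\ell$ is a positive integer.

*Keywords:* Maximum cut; Separation algorithm; Extended formulation

## 1. Introduction

Throughout, $G=(V,E)$ is a connected graph with $n\geqslant2$ vertices, $m$ edges and no loops or parallel edges. The *cut* $\delta(S)$ consists of the edges between $S$ and $V\setminus S$, and the incidence vectors of the cuts have the *cut polytope* $P_G^C$ as their convex hull. To *separate* a class of valid inequalities is to find a member violated by a given point, or to report that there is none. Running times count arithmetic operations and comparisons.

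Gerards [15] separated the bicycle wheel inequalities of Barahona and Mahjoub [5], together with the bound and cycle inequalities, in $O(mn^3)$ time. Cheng [7, Theorem 3.3] allowed every edge of the wheel to be replaced by a walk. His algorithm finds a shortest odd cycle in each of $\Theta(n^2)$ complete graphs, so it takes $O(n^5)$ time however sparse $G$ is. He recovered the bound $O(mn^3)$ only for the subclass in which the two hub vertices are adjacent. Letchford [18] and Letchford and Sørensen [19] separated other classes containing the bicycle wheel inequalities, without improving on $O(n^5)$. The recent subcubic shortest path algorithms in [1, 6], used inside Cheng's algorithm, lower its exponent to about $4.993$.

We improve Cheng's theorem in both the running time and the class. In Section 3 we separate all of his inequalities, and all their switchings, in $O(n^3m+n^4\log n)$ time. This meets Gerards' bound whenever $m\geqslant n\log n$, and it saves a factor $n/\log n$ over Cheng's bound when $m=O(n)$. It gives no gain when $m=\Theta(n^2)$. If $G$ excludes a fixed minor, the time drops to $O(n^{3.5}\log n)$, which is less than the total size of Cheng's auxiliary graphs. The first bound is the case $q=2$ of a theorem on subdivided clique-web inequalities with a hub of any fixed size $q$.

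The algorithm also yields an extended formulation. In Section 4 we prove, with no complexity assumption, that the exponent of its size is optimal for every $q$ at the densities $m=n^{1+1/\ell}$. We also show that an improved exponent for separation at these densities would carry over to weighted clique problems. The closest precedent for our algorithm is the work of de Vries [23] on stable set polytopes. Section 5 discusses this and the other ideas we borrow.

## 2. Preliminaries

The *bound inequalities* are $0\leqslant z_e\leqslant1$. The *cycle inequalities* are $\sum_{e\in F}(1-z_e)+\sum_{e\in C\setminus F}z_e\geqslant1$, where $C$ is a cycle and $F\subseteq C$ has odd size. Together they define a polytope $M_G\supseteq P_G^C$. The *slack* of an inequality written with $\geqslant$ is its left side minus its right side. An *extended formulation* of a set is a linear system, possibly with extra variables, whose solution set projects onto it. Its *size* is its number of inequalities.

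Let $\tilde V$ consist of $V$ and a copy $\bar v$ of each $v\in V$, with $\bar{\bar v}=v$. Define a graph $\tilde G$ on $\tilde V$ as follows. Each edge $e=(u,v)$ of $G$ gives edges $(u,v)$ and $(\bar u,\bar v)$ of length $z_e$, and edges $(u,\bar v)$ and $(\bar u,v)$ of length $1-z_e$. The length $\lambda(P)$ of a walk $P$ is an affine function of $z$ with integer coefficients. It is unchanged by *reflection*, the map $x\mapsto\bar x$.

A *link* between $x,y\in\tilde V$ is a walk from $x$ to $\bar y$, possibly with no edges. Reflecting and reversing it gives a link between $y$ and $x$. For $z\in[0,1]^E$, let $\alpha(x,y)$ be the least length of such a link. The next result is due to Barahona and Mahjoub [5], with the time bound given by Dijkstra's algorithm as implemented in [14].

**Proposition 2.1.** *A point $z\in[0,1]^E$ lies in $M_G$ if and only if $\alpha(x,x)\geqslant1$ for all $x\in\tilde V$. In $O(n(m+n\log n))$ time one can compute all values of $\alpha$ and find a violated cycle inequality if one exists.*

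Three links around a triangle, with the middle one reflected, form a walk from a vertex to its reflection. So for $z\in M_G$,

$$\alpha(x,y)+\alpha(y,w)+\alpha(w,x)\geqslant1. \tag{1}$$

Let $q\geqslant2$, $r\geqslant0$ and $p=q+2r+1$. The *web* is the $q$-regular graph on $\mathbb Z_p$ in which $i$ is adjacent to $i+r+1,\dots,i+r+q$. Form $W=W_{q,r}$ by adding a clique of size $q$, the *hub*, and joining each of its vertices to each web vertex by a *spoke*. Thus $W_{2,r}$ is the bicycle wheel of size $2r+3$, and $W_{q,0}=K_{2q+1}$. The following is the *clique-web inequality* of Alon [2] and Deza and Laurent [11], switched on the hub so that all coefficients are equal.

**Theorem 2.2.** *Every cut of $W_{q,r}$ has at most $pq$ edges. Equivalently, it leaves at least $\tau=pq/2+\binom q2=q(q+r)$ edges uncut.*

## 3. Clique-web inequalities with subdivisions

Fix $q\geqslant2$. A *configuration* consists of an integer $r\geqslant0$, an arbitrary map $\phi:V(W_{q,r})\to\tilde V$, and a link $P_e$ between $\phi(i)$ and $\phi(j)$ for each edge $e=(i,j)$ of $W_{q,r}$. Its *generalized clique-web inequality* is

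$$\sum_{e\in E(W_{q,r})}\lambda(P_e)\geqslant q(q+r). \tag{2}$$

To check validity, let $z$ be the incidence vector of $\delta(S)$ and put $\tilde S=S\cup\{\bar v:v\in V\setminus S\}$. The edges of $\tilde G$ leaving $\tilde S$ have length $1$, and the others have length $0$. If $\phi^{-1}(\tilde S)$ leaves $e$ uncut, then $P_e$ has exactly one end in $\tilde S$, so $\lambda(P_e)\geqslant1$. Now apply Theorem 2.2.

A link between two vertices of $V$ is a walk in $G$ in which an odd number of edges are charged $1-z_e$ and the rest are charged $z_e$. So Cheng's generalized bicycle wheel inequalities are the inequalities (2) with $q=2$ and with $\phi$ taking values in $V$. Allowing values in $\tilde V$ closes the class under *switching*, the substitution of $1-z_e$ for $z_e$ on a cut.

The graph $W$ has $pq^2/2$ triangles formed by a web edge and a hub vertex. Each web edge and each spoke lies in exactly $q$ of them. If $z\in M_G$, then summing (1) over these triangles shows that the links of the web edges and spokes have total length at least $pq/2$. This gives the following bound.

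**Proposition 3.1.** *Every inequality (2) has slack at least $-\binom q2$ on $M_G$.*

We turn to separation. By Proposition 2.1 we may assume that the given point $z$ is in $M_G$ and that $\alpha$ is known. We may also take every link to be shortest.

Put $s=q-1$ and number the web vertices $1,\dots,p$. Then $i<i'$ are adjacent exactly when $r+1\leqslant i'-i\leqslant r+q$. Hence the web edges are the following, each listed once:

- $(j+i,\;r+q+j)$ for $1\leqslant j\leqslant r+1$ and $0\leqslant i\leqslant s$;
- $(i,\;r+1+j)$ for $1\leqslant i\leqslant j\leqslant s$.

Fix the images $h=(h_1,\dots,h_q)\in\tilde V^q$ of the hub, and let $c(x)=\sum_i\alpha(h_i,x)$. Write $A_j=\phi(j)$ for $1\leqslant j\leqslant r+q$, and $B_j=\phi(r+q+j)$ for $1\leqslant j\leqslant r+1$. For $u,v\in\tilde V^s$ define

$$F(u,v)=\sum_{1\leqslant i<j\leqslant q}\alpha(h_i,h_j)+\sum_{i=1}^sc(u_i)+\sum_{1\leqslant i\leqslant j\leqslant s}\alpha(u_i,v_j)-q(q-1).$$

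With $u=(A_1,\dots,A_s)$ and $v=(A_{r+2},\dots,A_{r+q})$, the slack of (2) is

$$F(u,v)+\sum_{j=1}^{r+1}\Big(\sum_{i=0}^s\alpha(B_j,A_{j+i})+c(B_j)+c(A_{j+s})-q\Big). \tag{3}$$

We minimize (3) by moving one coordinate of an $s$-tuple from $A_j$ to $B_j$ to $A_{j+s}$, one edge of $\tilde G$ at a time. Let $D_h$ be the digraph on $\tilde V^s\times\{0,1\}$ with the following arcs, where $x\in\tilde V$ and $y\in\tilde V^{s-1}$:

(a) $(x,y;\iota)\to(x',y;\iota)$ for each neighbour $x'$ of $x$ in $\tilde G$ and each $\iota\in\{0,1\}$, with the length of the edge $(x,x')$;

(b) $(x,y;0)\to(\bar x,y;1)$, of length $c(\bar x)+\sum_{i=1}^{s-1}\alpha(\bar x,y_i)-q$;

(c) $(x,y;1)\to(y,\bar x;0)$, of length $c(\bar x)$.

We call $\iota$ the *layer*. A *round* is a walk made of zero or more arcs (a), one arc (b), zero or more arcs (a), and one arc (c). Started at $(A_j,\dots,A_{j+s-1};0)$, a round traces a link from $A_j$ to some $B_j$ and then a link from $B_j$ to some $A_{j+s}$. It ends at $(A_{j+1},\dots,A_{j+s};0)$. For given $B_j$ and $A_{j+s}$, the least length of a round is the $j$th term of the sum in (3). The sequences of one or more rounds are exactly the walks that start in layer $0$ and end with an arc (c).

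The digraph $D_h$ has no negative cycle. Indeed, arcs (a) have non-negative length, so a negative cycle would contain an arc (c). It would then be a sequence of rounds from some node $(u;0)$ to itself. Repeating it would give configurations whose slack tends to $-\infty$, contrary to Proposition 3.1.

The only arc (c) entering $(v;0)$ comes from $(\bar v_s,v_1,\dots,v_{s-1};1)$. Therefore the least slack for the hub $h$, over all $r\geqslant0$, is the minimum over $u,v\in\tilde V^s$ of

$$F(u,v)+\operatorname{dist}_{D_h}\big((u;0),(\bar v_s,v_1,\dots,v_{s-1};1)\big)+c(v_s). \tag{4}$$

Now $D_h$ has $O(n^s)$ nodes and $O(n^{s-1}m)$ arcs. Johnson's algorithm [16, 14] finds all its distances in $O(n^{2s-1}(m+n\log n))$ time, which also covers the evaluation of (4). There are $O(n^q)$ choices of $h$, and $q+2s-1=3q-3$. An optimal path has $O(n^s)$ arcs, so its configuration has $O(n^s)$ links, each with fewer than $2n$ edges. The inequality can thus be written down within the same time. This proves our main result.

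**Theorem 3.2.** *For every fixed $q\geqslant2$, the class of bound, cycle and generalized clique-web inequalities with a hub of size $q$ can be separated in $O(n^{3q-3}(m+n\log n))$ time. For a point of $M_G$, the algorithm finds an inequality (2) of least slack. For $q=2$, the class contains all generalized bicycle wheel inequalities and their switchings, and the time is $O(n^3m+n^4\log n)$.*

To separate exactly Cheng's class in the same time, take the entries of $h$, $u$ and $v$ in $V$, and keep the arcs (b) and (c) only when $\bar x\in V$.

The computation can be expressed by linear constraints. Take the bound inequalities and variables $d(x,y)$ for $x,y\in\tilde V$. Require $d(x,x)=0$, $d(x,\bar x)\geqslant1$, and $d(x,y')\leqslant d(x,y)+\lambda(y,y')$ whenever $y$ and $y'$ are adjacent in $\tilde G$. Replace each $\alpha(x,y)$ above by $d(x,\bar y)$. For each $h$ and $u$, take a variable for each node of $D_h$, equal to $0$ at $(u;0)$ and increasing along each arc by at most its length. Require (4) to be non-negative, with these variables in place of the distances.

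In any solution, each new variable is at most the distance it represents, and (4) is non-decreasing in all of them. So $z$ satisfies the whole class. Conversely, if $z$ satisfies the class, the true distances give a solution. Counting the constraints gives the next statement.

**Corollary 3.3.** *For fixed $q\geqslant 2$, the set defined by the inequalities of Theorem 3.2 has an extended formulation of size $O(n^{3q-3}m)$.*

For $q=2$, small separators in $G$ give a further saving. Assume again that $z\in M_G$, and fix $h_1,h_2$. If $X_1,\dots,X_p$ are the images of the rim vertices in cyclic order, the slack of (2) is

$$\alpha(h_1,h_2)-1+\sum_{i=1}^p\big(\alpha(X_i,X_{i+1})+c(X_i)-1\big). \tag{5}$$

For $p=1$ this expression is non-negative, by (1) and Proposition 2.1. So we may let $p$ range over all odd positive integers.

Let $D'$ be the digraph on $\tilde V\times\{0,1\}$ with the arcs (a) and with arcs $(x;\iota)\to(\bar x;1-\iota)$ of length $c(\bar x)-1$. A walk from $(x;0)$ to $(x;1)$ changes layer an odd number of times. Read cyclically, the heads of the layer-changing arcs give $X_1,\dots,X_p$, and the pieces between them give the rim links. Every rim arises in this way. Hence some inequality with this hub is violated if and only if, for some $x$, there is such a walk of length less than $1-\alpha(h_1,h_2)$. Since the two layers are symmetric, the walk may be restarted at any element of $\tilde V$ that it visits.

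Put $\psi(x)=(c(x)-c(\bar x))/4$, and add $\psi(x)-\psi(x')$ to the length of each arc from $(x;\iota)$ to $(x';\iota')$. The walks in question keep their lengths. Each $\alpha(h_i,\cdot)$ changes along an edge of $\tilde G$ by at most the length of that edge. The same is then true of $\psi$, so the arcs (a) remain non-negative. A layer-changing arc gets length $(c(x)+c(\bar x))/2-1$. This is non-negative because $\alpha(h_i,x)+\alpha(h_i,\bar x)\geqslant\alpha(x,x)\geqslant1$. So Dijkstra's algorithm applies directly.

Suppose that $G$ has no $K_t$ minor, with $t$ fixed. Then each induced subgraph $G[U]$ has $O(|U|)$ edges. By Alon, Seymour and Thomas [3], one can find in $O(|U|^{3/2})$ time a set $Z$ of $O(|U|^{1/2})$ vertices such that every component of $G[U]-Z$ has at most $2|U|/3$ vertices.

Start with $U=V$. In the part of $D'$ lying over $U$, run Dijkstra's algorithm from $(v;0)$ and $(\bar v;0)$ for every $v\in Z$. Then recurse on the components of $G[U]-Z$, keeping the same arc lengths. A walk over $U$ either meets $Z$ or stays over one component, so none is missed. At depth $i$ the sets are disjoint and have size at most $(2/3)^in$, so they cost $O((2/3)^{i/2}n^{3/2}\log n)$ in total. Summing over $i$ and over the $O(n^2)$ hubs, we obtain the following.

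**Theorem 3.4.** *For fixed $t$ and graphs with no $K_t$ minor, the class of Theorem 3.2 with $q=2$ can be separated in $O(n^{3.5}\log n)$ time.*

This covers, for example, planar and toroidal grids with a universal vertex.

## 4. Lower bounds

Fix $q\geqslant2$. Let $H=H_{q,r}$ be obtained from $W_{q,r}$ by replacing every edge by a path with three edges. Every copy $H'$ of $H$ in $G$ gives an inequality of the form (2), namely

$$\sum_{e\in E(H')}(1-z_e)\geqslant\tau. \tag{6}$$

Call a class of valid inequalities *admissible* if it contains (6) for all $r$ and all copies, and each member has integer data and slack at least $-\binom q2$ on $M_G$. By Proposition 3.1 the class (2) is admissible, and for $q=2$ so is Cheng's class.

We will construct points at which only certain inequalities (6) can be violated, and then encode cliques by these inequalities. Let $\pi:G\to H$ be a homomorphism. A *section* is a subgraph of $G$ that $\pi$ maps isomorphically onto $H$. Let $z^0$ be the average of the incidence vectors of the maximum cuts of $H$, and put $\hat z_e=z^0_{\pi(e)}$.

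**Proposition 4.1.** *There is a rational $\eta>0$, depending only on $q$ and $r$, such that the following holds for every homomorphism $\pi:G\to H$ and every $\omega\in[-1,1]^E$. The point $\hat z-\eta\omega$ lies in $M_G$. At this point the inequality (6) of a section $H'$ has slack $\eta\sum_{e\in E(H')}\omega_e$, and every other member of an admissible class is satisfied.*

We prove this in four steps.

*Maximum cuts of $W$.* An *interval* is a possibly empty set of cyclically consecutive web vertices. For $0\leqslant j\leqslant q+1$, an interval of size $r+j$ spans $\binom j2$ edges. For $0\leqslant j\leqslant q$, let $S$ consist of such an interval and $q-j$ hub vertices. The number of edges that $S$ leaves uncut is

$$\tbinom j2+\tbinom{q-j}2+(q-j)(r+j)+\tbinom{q+1-j}2+\tbinom j2+j(r+q+1-j)=\tau.$$

So every set of $q+r$ vertices that meets the web in an interval gives a maximum cut. A *halving at $x$* is a partition of $V(W)\setminus\{x\}$ into two such sets. It gives a maximum cut whichever side $x$ joins.

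Let $h$ be a hub neighbour and $i$ a web neighbour of $x$. Then there are two halvings at $x$ that differ by exchanging $h$ and $i$. If $x$ is in the hub, let one side of the first consist of $\{i+1,\dots,i+r+1\}$ and all hub vertices except $x$. If $x$ is in the web, we may assume $x=0$ and $r+1\leqslant i\leqslant r+q$. Let one side consist of $\{1,\dots,i-1\}$ and $q+r+1-i$ hub vertices including $h$. In both cases, both sides meet the web in intervals before and after the exchange.

*Maximum cuts of $H$.* Describe cuts by signs $\xi_x=\pm1$. A maximum cut of $W$ extends to a maximum cut of $H$. The path of a cut edge gets no uncut edge, and the path of an uncut edge gets exactly one, in any position we choose. Call a vertex *free* in a maximum cut if the signs of its neighbours sum to zero. Changing its sign then gives another maximum cut.

Take a halving at $x$, give $x$ either sign, and extend so that only first edges can be uncut on the paths leaving $x$. The neighbour of $x$ on the path to $y$ then has the sign of $y$, and $x$ is free. By choosing the sign of $x$, we can make any prescribed first edge uncut, and both its ends are then free. If we move this uncut edge to the middle of its path, both ends of the middle edge are free. Thus every edge of $H$ is uncut, with both ends free, in some maximum cut.

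*Inequalities tight at $\hat z$.* Let $\sum_ea_e(1-z_e)\geqslant a_0$ be valid for $P_G^C$ and tight at $\hat z$. Since $\hat z$ is the average of the cuts $\xi\circ\pi$ with $\xi$ maximum, the inequality is tight at each of them. For $v\in V$ and a neighbour $y$ of $\pi(v)$, let $a(v,y)$ be the sum of $a_e$ over the edges from $v$ to $\pi^{-1}(y)$.

Suppose that $x$ is free in $\xi$. Changing the sign of one $v\in\pi^{-1}(x)$ cannot decrease the left side. Since $\pi^{-1}(x)$ is a stable set, these changes add up to the effect of changing all its signs, which is zero. So each change is zero, that is,

$$\sum_y\xi_y\,a(v,y)=0\qquad\text{for all }v\in\pi^{-1}(x). \tag{7}$$

It follows that $a(v,y)$ does not depend on $y$. If $x$ has degree two, this is (7) itself. If $x\in V(W)$, subtract the equations (7) for two halvings that differ by exchanging $h$ and $i$. The values on the paths to $h$ and to $i$ are then equal, for every hub neighbour $h$ and web neighbour $i$. Since $x$ has neighbours of both kinds, all the values are equal.

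Next let $(u,v)\in E$, and take a maximum cut in which $\pi(u,v)$ is uncut and has both ends free. Changing the sign of $u$ alone, or of $v$ alone, does not affect the left side. Changing both therefore adds $2a_{(u,v)}$. Hence $a\geqslant0$.

As $H$ is connected, the sum of $a_e$ over the edges above an edge of $H$ has the same value $\mu$ for all edges of $H$. Tightness gives $a_0=\mu\tau$.

Now suppose that the inequality belongs to an admissible class. Every odd cycle of $G$ has at least nine edges, since this is true of $H$. So the point with all coordinates $8/9$ is in $M_G$. The slack at that point is

$$\mu\big(|E(H)|/9-\tau\big)=-\tfrac23\,\mu\tbinom q2.$$

Thus the integer $\mu$ is $0$ or $1$. If $\mu=0$, the inequality is $0\geqslant0$. If $\mu=1$, then exactly one edge above each edge of $H$ has coefficient $1$, and all others have coefficient $0$. These edges form a section, because $a(v,y)$ does not depend on $y$.

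*Perturbation.* Taking $G=H$ in the previous step shows that a valid inequality tight at $z^0$ has all coefficients equal. So no bound or cycle inequality is tight at $z^0$. Hence $z^0=(1-\theta)z'+\frac\theta2\mathbf 1$ for some $z'\in M_H$ and some rational $\theta\in(0,1)$. The point $z'\circ\pi$ is in $M_G$ by Proposition 2.1, since $\pi$ maps links to links of the same length. Also $[\frac13,\frac23]^E\subseteq M_G$. So $\hat z-\frac\theta6\omega\in M_G$ for every $\omega\in[-1,1]^E$.

Let $K$ be the number of maximum cuts of $H$. Put $\rho=1/(1+K\binom q2)$ and $\eta=\rho\theta/6$. Then

$$\hat z-\eta\omega=(1-\rho)\hat z+\rho\big(\hat z-\tfrac\theta6\omega\big)\in M_G.$$

A member of an admissible class that is not tight at $\hat z$ has slack at least $1/K$ there. Its slack at $\hat z-\eta\omega$ is therefore at least $(1-\rho)/K-\rho\binom q2=0$. The inequality of a section is tight at $\hat z$, so it has the stated slack. This proves Proposition 4.1. $\square$

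Say that two vertex sets *touch* if some edge meets both. Fix an integer $\ell\geqslant1$ and put $\kappa=3q-2+1/\ell$. Note that $n^{3q-3}m=n^\kappa$ when $m=n^{1+1/\ell}$.

**Proposition 4.2.** *Let $t\geqslant1$ be an integer and $k=\kappa\ell t$. For some $r$, the graph $H_{q,r}$ has connected, pairwise touching vertex sets $T_1,\dots,T_k$ such that each vertex lies in at most $\ell t+1$ of them and each edge meets at most $(\ell+1)t+2$ of them. Each set contains at most one hub vertex.*

To see this, put $s=q-1$ and $g=2s\ell+1$. As $g$ is coprime to $2s$, there are arbitrarily large odd $L$ for which $d=(sL+2)/g$ is an integer. Choose one with $d/s-1>5k^2$, and let $r=s(L-1)/2$. Then $p=sL+2=gd$, and

$$L(r+q)\equiv-L(r+1)\equiv-1\pmod p.$$

So the elements $x_i=i(r+q)$, for $i\in\mathbb Z_p$, list all the web vertices. Moreover, $x_i$ is adjacent to $x_{i+1+jL}=x_i+r+q-j$ for $0\leqslant j\leqslant s$.

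The cycle $x_0x_1\cdots x_{p-1}$ becomes a cycle of length $3p$ in $H$. Split it into $g$ segments of $3d$ vertices, with segment $\gamma\in\mathbb Z_g$ starting at $x_{\gamma d}$. Let $R_\gamma$ be the union of segments $\gamma,\dots,\gamma+\ell-1$. Begin with $t$ copies of each $R_\gamma$ and $\ell t$ copies of $\{h\}$ for each hub vertex $h$. These are $(g+q\ell)t=k$ connected sets. Each vertex lies in at most $\ell t$ of them, and each edge meets at most $(\ell+1)t$.

We claim that any two of these sets that do not touch are joined by at least $d/s-1$ paths with pairwise disjoint interiors. Each interior will have at most five vertices and avoid the hub. For two hub vertices, use the pairs of subdivided spokes through the $p$ web vertices. For a hub vertex and $R_\gamma$, use $\ell d$ subdivided spokes.

The remaining case is $R_\gamma$ and $R_{\gamma+\Delta}$ with $\ell<\Delta<g-\ell$. Choose $j$ with $(2j-1)\ell<\Delta\leqslant(2j+1)\ell$. Then $1\leqslant j\leqslant s-1$, and so $|\Delta-jg/s|\leqslant\ell-1/s$. Since $|1+jL-jgd/s|\leqslant1$, we get

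$$|\Delta d-(1+jL)|\leqslant\ell d-(d/s-1).$$

Each of the two sets contains $x_i$ for $\ell d$ consecutive indices $i$. So at least $d/s-1$ web edges $(x_i,x_{i+1+jL})$ join them, and their subdivisions prove the claim.

Since $d/s-1>5k^2$, we can greedily choose one such path for each non-touching pair, with all the chosen interiors disjoint. Add each interior to one set of its pair. The sets stay connected and now touch pairwise, and each vertex has entered at most one new set. $\square$

We now encode cliques. Write $[N]=\{1,\dots,N\}$ and $I_x=\{i:x\in T_i\}$. Let $G$ have a vertex $(x,f)$ for each $x\in V(H)$ and each map $f:I_x\to[N]$. Join $(x,f)$ to $(y,f')$ if $(x,y)\in E(H)$ and the two maps agree on $I_x\cap I_y$. Let $\pi(x,f)=x$.

Because each $T_i$ is connected, the sections correspond to the tuples $b\in[N]^k$. Every vertex lies in a section. Two tuples that differ only in coordinate $i$ give sections sharing a vertex above a hub vertex outside $T_i$. So $G$ is connected. It has $O(N^{\ell t+1})$ vertices and $O(N^{(\ell+1)t+2})$ edges. From now on let $n=N^{\ell t+3}$. For large $N$, the graph has at most $n$ vertices and at most $n^{1+1/\ell}$ edges, and

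$$n^\kappa=N^{k+3\kappa}. \tag{8}$$

Let $w(b)=\sum_{i<j}w_{ij}(b_i,b_j)$, where the $w_{ij}$ take integer values of absolute value at most $U\geqslant 1$. The *negative $k$-clique problem* asks whether $w(b)<0$ for some $b$. Assign each pair $i<j$ to an edge of $H$ that meets $T_i$ and $T_j$. Every edge $e$ of $G$ above it determines $b_i$ and $b_j$. Let $\omega_e$ be the sum of $w_{ij}(b_i,b_j)/(k^2U)$ over the pairs assigned to $\pi(e)$, and put $z^w=\hat z-\eta\omega$.

By Proposition 4.1, the section $b$ has slack $\eta\,w(b)/(k^2U)$ at $z^w$. Let $Q$ be the set defined by the bound and cycle inequalities and an admissible class. Then

$$z^w\in Q\iff w(b)\geqslant0\text{ for all }b\in[N]^k. \tag{9}$$

So one call to a separation algorithm solves the negative $k$-clique problem, after a construction taking $O(N^{(\ell+1)t+2})=O(N^{2k/5+2})$ time.

Finally, suppose that $Q$ has an extended formulation of size $J$. Identify $b$ with the $k$-set $\{(i,b_i):i\in[k]\}$. For $Y\subseteq[k]\times[N]$, the function $w^Y(b)=(|b\cap Y|-1)^2$ has the above form, with $U$ independent of $Y$. By (9) it gives a point of $Q$. Choose a solution of the extended formulation above this point. Let $\sigma_1(Y),\dots,\sigma_J(Y)$ be its slacks, and put $\sigma_0(Y)=1$. Farkas' lemma, applied to the inequality of section $b$, gives numbers $\mu_j(b)\geqslant0$ with

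$$(|b\cap Y|-1)^2=\sum_{j=0}^J\mu_j(b)\,\sigma_j(Y)\qquad\text{for all }b\text{ and }Y. \tag{10}$$

Choose $Y$ uniformly at random. Call $b$ *heavy for $j$* if $\mu_j(b)>0$ and

$$\Pr[\sigma_j(Y)>0\text{ and }b\cap Y=\emptyset]>N^{-k}.$$

We have $\Pr[b\cap Y=\emptyset]=2^{-k}$. So by (10), either $J+1\geqslant(N/2)^k$ or every $b$ is heavy for some $j$.

Let $\nu=\lceil k2^k\ln N\rceil$. Suppose that $\nu$ distinct sets heavy for the same $j$ form a *sunflower*: they have a common core, and their remaining parts, the petals, are pairwise disjoint. Let $\sigma_j(Y)>0$, and let $Y$ miss the first of these sets. Then $Y$ misses the core, so by (10) it meets no petal in exactly one element. The petals are non-empty and have at most $k$ elements, so this event has probability at most $(1-2^{-k})^\nu\leqslant N^{-k}$. This contradicts the heaviness of the first set.

Erdős and Rado [12] showed that any family of more than $k!(\nu-1)^k$ sets of size $k$ contains a sunflower with $\nu$ members. So at most $k!\,\nu^k$ sets are heavy for each $j$. In either case $J=\Omega((N/\log N)^k)$, and hence $J\geqslant N^{k-1}$ for large $N$. By (8), this is at least $n^{\kappa-\varepsilon}$ if $t$ is chosen with $\varepsilon(\ell t+3)\geqslant3\kappa+1$. This proves part (i) below. Part (ii) follows from (8) and (9), since $3\kappa\leqslant9q$.

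**Theorem 4.3.** *Fix integers $q\geqslant2$ and $\ell\geqslant1$, and let $\kappa=3q-2+1/\ell$. Consider the bound and cycle inequalities together with an admissible class, on connected graphs with at most $n$ vertices and at most $n^{1+1/\ell}$ edges.*

(i) *For every $\varepsilon>0$ and infinitely many $n$, there is such a graph on which every extended formulation of these inequalities has size at least $n^{\kappa-\varepsilon}$. In particular, the exponent in Corollary 3.3 is best possible at this density.*

(ii) *Suppose that these inequalities can be separated on all such graphs in $O(n^{\beta\kappa})$ time, where $1/2\leqslant\beta\leqslant1$. Then for every fixed positive multiple $k$ of $\kappa\ell$, the negative $k$-clique problem can be solved in $O(N^{\beta k+9q})$ time.*

For example, the smallest extended formulation of the inequalities in Cheng's theorem has size at least $n^{5-o(1)}$ for an infinite sequence of graphs.

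## 5. Remarks

Part (ii) of Theorem 4.3 is a reduction and gives no unconditional lower bound on running time. Alman and Vassilevska Williams [1] showed that weighted clique problems can be solved polynomially faster than by enumeration. Part (ii) says that a proportional saving in our exponent would give essentially the same proportional saving for large $k$. We have not run computational experiments.

The use of intersecting walks in separation goes back to Cheriyan et al. [9], and Cheng [7] applied it to bicycle wheels. Replacing a complete auxiliary graph by a sparse product graph and then applying Johnson's algorithm is the idea of de Vries [23], who used it for the 1-wheel inequalities of stable set polytopes. Cheng and de Vries [8] studied the separation of antiweb-wheel inequalities for those polytopes. Deza, Grötschel and Laurent [10] separated a subclass of the clique-web facets of multicut polytopes.

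For fixed $q$ the graphs $W_{q,r}$ have bounded treewidth. Polynomial-time separation of some larger class can therefore also be obtained by linear programming over a fixed level of the Sherali–Adams hierarchy (see Wainwright and Jordan [24]). Theorem 3.2 instead finds a most violated member of the class itself, by shortest paths alone and in a time that reflects the sparsity of $G$. The passage from shortest paths to an extended formulation follows Barahona [4].

Encoding a clique by pairwise touching connected sets is a technique of Marx [21]. The circular arrangement of these sets and the densities $n^{1+1/\ell}$ come from Lincoln, Vassilevska Williams and Williams [20]. The factorization (10) follows Yannakakis [25], and its left side is the matrix used by Fiorini et al. [13]. Lower bounds for matrices of this kind are known (see Lee, Raghavendra and Steurer [17]). We included a short sunflower argument, in the spirit of Razborov [22], to keep the proof self-contained. The new ingredients of Section 4 are Propositions 4.1 and 4.2, which carry such bounds over to bicycle wheel and clique-web inequalities.
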